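# Economic Equilibria on Affine Networks: Lemke's Algorithm under Weighted $\ell_r$ Conditions, and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asmuth, Eaves and Peterson proved that Lemke's algorithm finds an equilibrium on an affine multicommodity network, or shows that there is none, when the node matrices are positive semi-definite and the link matrices are copositive plus. Semi-definiteness is the case $r=2$ of an accretivity condition in a weighted $\ell_r$ norm common to all nodes. We obtain the same conclusion for every $1\le r\le\infty$, provided that the link matrices are also nonnegative when $r\ne2$, and the node matrices are nonsingular when $r=1,\infty$.

We then prove a converse for networks in which an arbitrary positive diagonal congestion term is added to each link matrix. Given sets of node matrices (containing the identity) and link matrices (containing zero) guarantee an equilibrium on every such network if and only if a weighted $\ell_r$ condition holds on each strongly connected group of commodities. In that event Lemke's algorithm always finds one.

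**Key words.** Accretive matrices, complementary pivoting, Lemke's algorithm, Pólya's theorem, spatial price equilibrium.

**Contents.** 1. Introduction. 2. The model. 3. The complementarity formulation. 4. The main results. 5. Proofs. References.

## 1. Introduction

Asmuth, Eaves and Peterson [2] gave conditions under which Lemke's algorithm computes equilibria on affine transshipment networks. Their conditions are local: they concern the matrices at the nodes and links, and not the graph. The central one is that each node matrix be positive semi-definite. Here we ask which local conditions suffice, and find a scale of them indexed by an exponent $r\in[1,\infty]$. The exponent $2$ gives semi-definiteness, and the exponents $1$ and $\infty$ give weak forms of McKenzie's dominant diagonals [11]. For congested networks, in the sense made precise in Section 4, this scale accounts for every possibility.

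Later work on spatial equilibrium commonly assumes monotone data, as in Dafermos and Nagurney [4]. Other results impose conditions on the assembled problem. These include the matrix classes of Eaves [6] and of Cottle, Pang and Stone [3], and the $P$-type conditions of Konnov and Volotskaya [9]. They do not identify the local data that satisfy such conditions on every graph. Meunier and Pradeau [12] give a Lemke-like method for a different model, with fixed demands.

Two ideas come from other fields. Aminzare and Sontag [1] showed that contraction in a diagonally weighted $\ell_r$ norm survives diffusive coupling, and the norm estimate in our Lemma 3 adapts their argument. Our Lemma 4 is a variant of the local-global principles for positive polynomials of Einsiedler, Mouat and Tuncel [7] and Dong [5]. Polynomial multipliers play a similar part in Turgut's work on catalytic majorization [13]. To our knowledge, Theorem 1 for $r\neq2$ and the converse, Theorem 4, are new.

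Sections 2 and 3 recall the setting of [2]. Section 4 states and illustrates the results, and Section 5 contains the proofs.

## 2. The model

A network has a finite directed graph without loops, in which parallel links are allowed. Link $s$ runs from node $t(s)$ to node $h(s)$. There are $m$ commodities, indexed by $b$ and $c$.

Node $i$ has an excess supply $q_i\in\mathbb R^m$ and prices $p_i\in\mathbb R^m$. Link $s$ has shipments $z^s\in\mathbb R^m$ and transport prices $p^s\in\mathbb R^m$. The data are $m\times m$ *node matrices* $A_i$ and *link matrices* $A^s$, together with vectors $a_i$ and $a^s$. An *equilibrium* is a solution of

$$z^s\ge0,\qquad q_i=\sum_{t(s)=i}z^s-\sum_{h(s)=i}z^s, \tag{1a}$$

$$p_{t(s)}+p^s\ge p_{h(s)},\qquad \langle z^s,\;p_{t(s)}+p^s-p_{h(s)}\rangle=0, \tag{1b}$$

$$p_i=A_iq_i+a_i,\qquad p^s=A^sz^s+a^s \tag{1c}$$

for all $i$ and $s$.

Inequalities between vectors or matrices hold entrywise. Positive semi-definite matrices need not be symmetric. A matrix $C$ is *copositive* if $\langle x,Cx\rangle\ge0$ for all $x\ge0$. It is *copositive plus* if, in addition, $x\ge0$ and $\langle x,Cx\rangle=0$ imply $(C+C^T)x=0$.

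## 3. The complementarity formulation

Write the conservation law in (1a) as $q=Bz$, and put

$$\Gamma=\operatorname{diag}(A^s),\qquad N=B^T\operatorname{diag}(A_i)B,\qquad M=\Gamma+N,\qquad v^s=a^s+a_{t(s)}-a_{h(s)}.$$

Thus $(Nz)^s=A_{t(s)}q_{t(s)}-A_{h(s)}q_{h(s)}$. Eliminating $q$ and the prices, as in [2], identifies the equilibria with the solutions of

$$z\ge0,\qquad w=Mz+v\ge0,\qquad \langle z,w\rangle=0. \tag{2}$$

We call (2) *feasible* if its linear conditions have a solution. The components of $z$ are indexed by pairs $k=(s,c)$.

## 4. The main results

A *covering vector* is a vector $e\ge0$ with $e_k>0$ whenever $v_k\le0$. This includes the vector used in [2] and all positive vectors. If $v\ge0$, Lemke's algorithm returns $z=0$. Otherwise it pivots in the system

$$z\ge0,\qquad z^+\ge0,\qquad w=Mz+ez^++v\ge0,\qquad\langle z,w\rangle=0. \tag{3}$$

We resolve degeneracy lexicographically and stop as soon as $z^+=0$. Only the following standard facts are needed; see [10], [6] and [3, Chapter 4].

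**Theorem 0 (Lemke).** *The algorithm follows a connected path of solutions to (3), starting with the half-line on which $z=0$. After finitely many pivots it reaches either a solution to (2), or a ray*

$$(z,w,z^+)+\tau(\bar z,\bar w,\bar z^+),\qquad\tau\ge0,$$

*of solutions to (3), with nonzero direction, $z^+>0$ and $(z,\bar z)\ne(0,0)$.*

Let $1\le r\le\infty$, let $d\in\mathbb R^m$ be positive, and put $D=\operatorname{diag}(d)$. Define

$$\|x\|=\Big(\sum_c d_c|x_c|^r\Big)^{1/r}\quad(r<\infty),\qquad \|x\|=\max_c d_c|x_c|\quad(r=\infty).$$

We say that a matrix $A$ has *type* $(r,d)$ if

$$\|Aq\|\le\|Aq+\tau q\|\qquad\text{for all } q \text{ and all }\tau\ge0. \tag{4}$$

In other words, excess supply is an accretive relation of price. For finite $r$, write $\phi(x)=\operatorname{sgn}(x)|x|^{r-1}$. When $1<r<\infty$, convexity and differentiation at $\tau=0$ show that (4) is equivalent to

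$$f_A(q):=\sum_c d_c\,q_c\,\phi\big((Aq)_c\big)\ge0\qquad\text{for all }q. \tag{5}$$

In particular, type $(2,d)$ means that $DA$ is positive semi-definite. If $A$ has an inverse $S$, the usual formulas for logarithmic norms (see [1]) turn (4) into

$$d_bS_{bb}\ge\sum_{c\ne b}d_c|S_{cb}|\quad\text{for all } b\qquad(r=1), \tag{6a}$$

$$S_{cc}/d_c\ge\sum_{b\ne c}|S_{cb}|/d_b\quad\text{for all } c\qquad(r=\infty). \tag{6b}$$

We say that Lemke's algorithm *processes* a network if, for every covering vector, it ends on a ray only when (2) is infeasible. It then either finds an equilibrium or shows that none exists.

**Theorem 1.** *Suppose that all node matrices have the same type $(r,d)$, and that one of the following holds:*

*(i) $r=2$, and each $DA^s$ is copositive plus;*

*(ii) $1<r<\infty$, and each $A^s$ is nonnegative and copositive plus;*

*(iii) $r\in\{1,\infty\}$, each $A^s$ is nonnegative and copositive plus, and each $A_i$ is nonsingular.*

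*Then Lemke's algorithm processes the network.*

Theorem 1 of [2] is case (i) with $D=I$. All three cases allow constant transport prices, $A^s=0$.

Different groups of commodities may have different exponents. Let $\mathcal A$ and $\mathcal C$ be nonempty sets of $m\times m$ matrices, finite or infinite. Say that commodity $c$ *depends on* $b\ne c$ if $A_{cb}\ne0$ for some $A\in\mathcal A$, or $C_{cb}<0$ for some $C\in\mathcal C$. The strongly connected components of this relation are the *sectors*.

Call $(\mathcal A,\mathcal C)$ *compatible* if each sector $J$ has an exponent $r\in[1,\infty]$ and positive weights $d\in\mathbb R^J$ such that:

- every principal submatrix $A_{JJ}$, $A\in\mathcal A$, has type $(r,d)$;
- if $r=2$, then $DC_{JJ}$ is copositive for every $C\in\mathcal C$;
- if $r\ne2$, then $C_{JJ}\ge0$ for every $C\in\mathcal C$.

A *congested network over* $(\mathcal A,\mathcal C)$ is one in which each node matrix belongs to $\mathcal A$, and each link matrix is a member of $\mathcal C$ plus a diagonal matrix with positive diagonal. Its graph and its vectors $a_i,a^s$ are arbitrary.

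**Theorem 2.** *If $(\mathcal A,\mathcal C)$ is compatible, then Lemke's algorithm, with any covering vector, finds an equilibrium on every congested network over $(\mathcal A,\mathcal C)$.*

A strictly copositive matrix is a copositive matrix plus $\varepsilon I$ for some $\varepsilon>0$, so this contains Theorem 2 of [2].

Call a matrix $A$ of type $(r,d)$ *strict* if $1<r<\infty$ and $f_A(q)>0$ for all $q\ne0$, or if $r\in\{1,\infty\}$ and $A$ is nonsingular.

**Theorem 3.** *Assume the hypotheses of Theorem 1. Suppose that the node matrices are strict, and that for each link $s$ the system*

$$x\ge0,\qquad\langle Dx,A^sx\rangle=0,\qquad\langle Dx,a^s\rangle<0$$

*has no solution. Then Lemke's algorithm, with any covering vector, finds an equilibrium.*

This contains Theorem 3 of [2], read with the copositive plus link matrices that its proof requires. The next theorem is our principal result.

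**Theorem 4.** *Let $0\in\mathcal C$. If some member of $\mathcal C$ has a negative entry, assume also that $I\in\mathcal A$. If $(\mathcal A,\mathcal C)$ is not compatible, then:*

*(a) some congested network over $(\mathcal A,\mathcal C)$, with all $a^s=0$, has no equilibrium although (2) is feasible;*

*(b) some congested network over $(\mathcal A,\mathcal C)$ has an equilibrium, but Lemke's algorithm ends on a ray for some positive covering vector.*

Theorems 2 and 4 together give an exact criterion.

**Corollary 1.** *Under the assumptions on $0$ and $I$ in Theorem 4, the following are equivalent:*

1. *$(\mathcal A,\mathcal C)$ is compatible.*
2. *Every congested network over $(\mathcal A,\mathcal C)$ has an equilibrium.*
3. *Lemke's algorithm finds an equilibrium on every such network.*
4. *Lemke's algorithm processes every such network.*

Theorem 1, combined with Theorem 4 for $\mathcal C=\{0\}$, gives a criterion that also covers uncongested links.

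**Corollary 2.** *Let $\mathcal A$ consist of nonsingular matrices, and let $(\mathcal A,\{0\})$ have a single sector. Lemke's algorithm processes every network with node matrices in $\mathcal A$ and nonnegative copositive plus link matrices if and only if the members of $\mathcal A$ have a common type $(r,d)$.*

Outside this setting we do not claim that the hypotheses of Theorem 1 are necessary.

Two examples show the role of the intermediate exponents.

*Example 1.* Let $\beta=0.95$, and let each node matrix be the inverse of one of

$$S=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad S'=\begin{pmatrix}64&-16\beta\\-4\beta&1\end{pmatrix}.$$

Take $r=3$ and $d=(1,1)$. For $q=S'p$, the sum in (5) is

$$(1-\beta)\big(64|p_1|^3+|p_2|^3\big)+\beta(4p_1-p_2)\big(\phi(4p_1)-\phi(p_2)\big).$$

For $S$, replace $64$ and $4$ by $1$. Both node matrices are therefore strict of type $(3,d)$, as are all sufficiently close matrices. By Theorem 3, Lemke's algorithm finds an equilibrium on every graph with constant nonnegative transport prices.

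No weights $d=(1,\delta)$ work for a classical exponent. For $r=1$ one would need $16\beta\le\delta\le1/\beta$. For $r=\infty$ one would need $\beta\le\delta\le1/(4\beta)$. For $r=2$ one would need $\beta(1+\delta)\le2\sqrt\delta$ and $\beta(4+\delta)\le4\sqrt\delta$. Since $(1+\delta)(4+\delta)\ge9\delta$, these would force $\beta^2\le8/9$.

*Example 2.* For $\kappa>1$, let

$$\mathcal A=\left\{\begin{pmatrix}1&1\\1&1\end{pmatrix},\ \begin{pmatrix}1&\kappa\\2&2\kappa\end{pmatrix}\right\}.$$

If $x,y>0$ and the norm is differentiable at $x$, then $xy^T$ satisfies (4) exactly when the gradient of the norm at $x$ is proportional to $y$. For finite $r$, a common type thus means $d_1=d_2$ and $2^{r-1}=\kappa$. For $r=\infty$ it would require both $d_1=d_2$ and $d_1=2d_2$.

Hence the only possible exponent is $r=1+\log_2\kappa$. No exponent in $(1,\infty)$ can be omitted from Corollary 1, and the integer data $\kappa=3$ already require $r=\log_26$.

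## 5. Proofs

We let $D$ act on each block of a flow or supply vector, so that $BD=DB$. The first lemma is the summation argument of [2], applied to functions of the prices.

**Lemma 1.** *Let $x$ be any flow vector, of arbitrary sign, and put $q=Bx$ and $p_i=A_iq_i$. For any real functions $\psi_c$,*

$$\sum_{s,c}x^{sc}\big[\psi_c(p_{t(s)c})-\psi_c(p_{h(s)c})\big]=\sum_{i,c}q_{ic}\,\psi_c(p_{ic}). \tag{7}$$

*If the $\psi_c$ are nondecreasing and $x_k(Nx)_k\le0$ for all $k$, then both sides are nonpositive.*

*Proof.* The coefficient of $\psi_c(p_{ic})$ on the left is $(Bx)_{ic}$. The second assertion follows from $(Nx)^{sc}=p_{t(s)c}-p_{h(s)c}$. q.e.d.

The matrix $M$ need not be copositive. The next lemma supplies a substitute, in the spirit of Eaves' class $L$ [6].

**Lemma 2.** *Assume the hypotheses of Theorem 1. Let $\bar z\ge0$ have nonempty support $\alpha$, and suppose that $M\bar z\le0$ on $\alpha$. Then:*

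*(a) $M\bar z=0$ on $\alpha$, and $\langle D\bar z^s,A^s\bar z^s\rangle=0$ for every $s$;*

*(b) no $x$ satisfies both $Mx>0$ on $\alpha$ and $x_k(M\bar z)_k\ge0$ for all $k$;*

*(c) if the node matrices are strict, then $B\bar z=0$, and $\langle D\bar z,Mx\rangle=-\langle Dx,M\bar z\rangle$ for all $x$.*

*Proof.* Put $\bar q=B\bar z$ and $\bar p_i=A_i\bar q_i$. Observe that the identity in (c), whenever it holds, implies (b).

*Case (i).* We have

$$0\ge\langle D\bar z,M\bar z\rangle=\sum_s\langle D\bar z^s,A^s\bar z^s\rangle+\sum_if_{A_i}(\bar q_i).$$

All terms on the right are nonnegative, so they vanish. This gives (a), and also $\bar q=0$ in the strict case. The matrix $DM$ is the sum of a copositive plus matrix and a positive semi-definite one, so it is copositive plus. Hence $(DM+(DM)^T)\bar z=0$, which is the identity in (c).

In the other two cases $\Gamma\ge0$, so $N\bar z\le0$ on $\alpha$. In each we shall show that $N\bar z=0$ on $\alpha$. It then follows that $\Gamma\bar z=0$ on $\alpha$, which gives (a). It also follows that $(\Gamma+\Gamma^T)\bar z=0$. By nonnegativity, the rows and columns of $\Gamma$ indexed by $\alpha$ vanish, so

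$$M\bar z=N\bar z,\qquad Mx=Nx\ \text{ on }\alpha\ \text{ for every }x. \tag{8}$$

*Case (ii).* Let $F(x)$ be the common value in (7) for $\psi_c=d_c\phi$. By (5), $F\ge0$ everywhere. The $k$th term on the left of (7) has the sign of $x_k(Nx)_k$. At $x=\bar z$, every term on either side must therefore vanish. Thus $N\bar z=0$ on $\alpha$, and $f_{A_i}(\bar q_i)=0$ for all $i$. This proves (a) and (8). In the strict case $\bar q=0$, and both sides of the identity in (c) are zero by (8).

Suppose that $x$ violates (b). Put $p_i=A_i(Bx)_i$ and $\rho=r-1$. We examine the terms on the left of (7) for $F(\bar z-\varepsilon x)$ as $\varepsilon\downarrow0$.

- Let $k=(s,c)\in\alpha$. Then $\bar p_{t(s)c}$ and $\bar p_{h(s)c}$ have a common value $\xi_k$, while $p_{t(s)c}>p_{h(s)c}$ by (8). The term is
$$d_c(\bar z_k-\varepsilon x_k)\big[\phi(\xi_k-\varepsilon p_{t(s)c})-\phi(\xi_k-\varepsilon p_{h(s)c})\big].$$
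It is negative, of exact order $\varepsilon$ if $\xi_k\ne0$, and of exact order $\varepsilon^\rho$ if $\xi_k=0$.
- Let $k\notin\alpha$ and $(N\bar z)_k\ne0$. The term has the sign of $-x_k(N\bar z)_k$, so it is nonpositive.
- Let $k\notin\alpha$ and $(N\bar z)_k=0$. The term is $o(\varepsilon)$. If $\bar p=0$, it is $O(\varepsilon^{1+\rho})$.

If $\rho\le1$, or if some $\xi_k\ne0$, these estimates give $F(\bar z-\varepsilon x)<0$, a contradiction.

Otherwise $\rho>1$ and all $\xi_k=0$. Then $\bar p_{ic}=0$ whenever $\bar q_{ic}\ne0$, since in that event some link at $i$ carries commodity $c$. The function $f_{A_i}$ is continuously differentiable and is minimized at $\bar q_i$. As $\phi'(0)=0$,

$$0=\frac{\partial f_{A_i}}{\partial q_b}(\bar q_i)=d_b\phi(\bar p_{ib})+\sum_cd_c\bar q_{ic}\phi'(\bar p_{ic})(A_i)_{cb}=d_b\phi(\bar p_{ib}).$$

So $\bar p=0$, and the estimates again give $F(\bar z-\varepsilon x)<0$. This proves (b).

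*Case (iii).* It suffices to prove that $\bar p=0$. Indeed, then $\bar q=0$ and $N\bar z=0$, so (a) and (8) hold, and both sides of the identity in (c) vanish. At a given node $i$, write $S=A_i^{-1}$.

Let $r=1$. Let $T$ be the support of $\bar p_i$, and put $\sigma_c=\operatorname{sgn}\bar p_{ic}$. For $b\in T$, condition (6a) gives

$$\eta_b:=\sigma_b\sum_{c\in T}d_c\sigma_cS_{cb}\ \ge\ \sum_{c\notin T}d_c|S_{cb}|\ \ge\ 0.$$

With $\psi_c=d_c\operatorname{sgn}$, node $i$ contributes $\sum_{b\in T}|\bar p_{ib}|\eta_b$ to the right side of (7). Lemma 1 forces every $\eta_b$ to vanish. If $T$ were nonempty, $S$ would be block triangular with the singular diagonal block $S_{TT}$. Hence $\bar p_i=0$.

Let $r=\infty$, and suppose that $\mu=\max_{i,c}d_c|\bar p_{ic}|>0$. At node $i$, put $T=\{c:d_c|\bar p_{ic}|=\mu\}$. For $c\in T$, condition (6b) gives

$$\bar q_{ic}\operatorname{sgn}\bar p_{ic}\ \ge\ \sum_{b\ne c}|S_{cb}|\big(\mu/d_b-|\bar p_{ib}|\big)\ \ge\ 0.$$

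Apply Lemma 1 with $\psi_c(x)=\operatorname{sgn}x$ for $d_c|x|\ge\mu$, and $\psi_c(x)=0$ otherwise. It forces $\bar q_{ic}=0$ and $S_{cb}=0$ for $c\in T$, $b\notin T$. At a node with $T$ nonempty, $S$ is thus block triangular and $S_{TT}\bar p_{iT}=0$. This contradicts nonsingularity. q.e.d.

**Proof of Theorem 1.** Suppose that the algorithm ends on the ray of Theorem 0. Its direction is nonnegative, and

$$\bar w=M\bar z+e\bar z^+,\qquad z_kw_k=z_k\bar w_k=\bar z_kw_k=\bar z_k\bar w_k=0\quad\text{for all }k.$$

If $\bar z=0$, then $\bar z^+>0$ and $z\ne0$. On the support of $z$ we get $e=0$, hence $v>0$ and $Mz=-v<0$. This contradicts Lemma 2(a), applied to $z$.

So $\bar z$ has nonempty support $\alpha$. On $\alpha$ we have $M\bar z=-e\bar z^+\le0$ and $Mz=-v-ez^+$. Lemma 2(a) gives $e\bar z^+=0$ on $\alpha$.

If $\bar z^+>0$, then $e=0$ and $v>0$ on $\alpha$. The vector $x=-z$ has $Mx=v>0$ on $\alpha$, and $x_k(M\bar z)_k=z_ke_k\bar z^+\ge0$ for all $k$. This contradicts Lemma 2(b). Therefore $\bar z^+=0$ and $\bar w=M\bar z$.

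Finally, suppose that $z'\ge0$ and $Mz'+v\ge0$. Put $x=z'-(1+\varepsilon)z$. For small $\varepsilon>0$, the definition of a covering vector gives

$$Mx\ge\varepsilon v+(1+\varepsilon)ez^+>0\quad\text{on }\alpha.$$

Also $x_k\bar w_k=z'_k\bar w_k\ge0$ for all $k$. This again contradicts Lemma 2(b), so (2) is infeasible. q.e.d.

Call a flow $z\ge0$ *profitable* if $z\ne0$ and $Mz<0$ on the support of $z$.

**Lemma 3.** *If $(\mathcal A,\mathcal C)$ is compatible, then no network with node matrices in $\mathcal A$ and link matrices in $\mathcal C$ has a profitable flow.*

*Proof.* Let $z$ be profitable, and put $q=Bz$. Dependence between distinct sectors is acyclic. So among the sectors in which $z$ ships something, there is one, $J$, that depends on none of the others. Then

$$(A_iq_i)_J=(A_i)_{JJ}\,q_{iJ},\qquad (A^sz^s)_J\ge (A^s)_{JJ}\,z^{sJ}.$$

The restriction of $z$ to $J$ is thus profitable for the restricted matrices. We may assume that $J$ contains all commodities.

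If $r=2$, then $DM$ is copositive, whereas $\langle Dz,Mz\rangle<0$. This is a contradiction.

If $r\ne2$, then $\Gamma\ge0$, so $Nz<0$ on the support of $z$. For small $\varepsilon>0$, the vectors $p_i=(I+\varepsilon A_i)^{-1}A_iq_i$ satisfy

$$p_i=A_i(q_i-\varepsilon p_i),\qquad p_{h(s)c}>p_{t(s)c}\ \text{ whenever }z^{sc}>0. \tag{9}$$

For commodity $c$, give link $s$ the weight $z^{sc}/(p_{h(s)c}-p_{t(s)c})$ if $z^{sc}>0$, and weight zero otherwise. Let $L_c$ be the Laplacian of the resulting weighted undirected graph. Conservation says that $q_{\cdot c}=-L_c\,p_{\cdot c}$.

For small $\tau>0$, the matrix $(1-\tau\varepsilon)I-\tau L_c$ is symmetric and nonnegative, with row sums $1-\tau\varepsilon$. Its $\ell_r$ operator norm is therefore at most $1-\tau\varepsilon$. Use the weighted $\ell_r$ norm over all pairs $(i,c)$. Applying (4) at each node and then this bound for each commodity, we obtain

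$$\|p\|\le\|p+\tau(q-\varepsilon p)\|\le(1-\tau\varepsilon)\|p\|.$$

Hence $p=0$, contrary to (9). q.e.d.

**Proof of Theorem 2.** Write $M=M_0+\Delta$, where $\Delta$ is the positive diagonal congestion term. Suppose that the algorithm ends on a ray. If $\bar z\ne0$, then $M\bar z=-e\bar z^+\le0$ on the support of $\bar z$. If $\bar z=0$, then $z\neq 0$ and $Mz<0$ on the support of $z$, as in the proof of Theorem 1. In either case $M_0$ has a profitable flow, contrary to Lemma 3. q.e.d.

**Proof of Theorem 3.** Suppose that the algorithm ends on a ray. The proof of Theorem 1 shows that Lemma 2 applies to $\bar z$, and that $\bar w=M\bar z$. Put $y=D\bar z$. By Lemma 2(c), $By=0$ and $\langle y,Mz\rangle=-\langle Dz,\bar w\rangle=0$. Hence

$$0=\langle y,w\rangle=\langle y,v\rangle+z^+\langle y,e\rangle.$$

Since $By=0$, we have $\langle y,v\rangle=\sum_s\langle D\bar z^s,a^s\rangle$. This is nonnegative by Lemma 2(a) and the hypothesis. So $\langle y,v\rangle=\langle y,e\rangle=0$. The second equality makes $e=0$, and hence $v>0$, on the support of $y$. This contradicts the first. q.e.d.

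The converse uses two classical results.

- *Ville's theorem of the alternative.* For a matrix $G$ over an ordered field, either $G\lambda<0$ for some $\lambda\ge0$, or $d^TG\ge0$ for some nonzero $d\ge0$. Its proof by Fourier–Motzkin elimination is valid over any ordered field.
- *Pólya's theorem* [8, Theorem 56], in one variable. If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+X)^nP$ has nonnegative coefficients for all large $n$.

The *tail sums* of a Laurent polynomial $\sum_n P_nX^n$ are the numbers $\sum_{n\ge l}P_n$, for $l\in\mathbb Z$.

**Lemma 4.** *Let $g_1,\dots,g_L$ be $m$-vectors of Laurent polynomials with rational coefficients. Suppose that for every real $X\ge1$ and every nonzero $d\ge0$, some $j$ has $\langle d,g_j(X)\rangle<0$. Then there are polynomials $\lambda_j$ with nonnegative rational coefficients, not all zero, such that every tail sum of every component of $\sum_j\lambda_jg_j$ is nonpositive.*

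*Proof.* By a *combination* we mean a sum $\sum_j\lambda_jg_j$ in which the polynomials $\lambda_j$ have nonnegative rational coefficients.

We first find a combination that is negative near infinity. Order the field $\mathbb Q(X)$ by sign at large $X$, and apply Ville's theorem to the matrix with columns $g_j$. The second alternative, evaluated at a large $X$, would contradict the hypothesis. After clearing denominators, we get polynomials $\mu_j$, each zero or with positive leading coefficient, such that every component of $\sum_j\mu_jg_j$ has negative leading coefficient.

Choose $n$ so large that each component of $X^n\sum_j\mu_jg_j$ has degree above all degrees occurring in the $g_j$. Then choose an integer $K$ such that all $X^n\mu_j+K$ are positive on $[0,\infty)$. By Pólya's theorem, for large $n'$,

$$g_0=(1+X)^{n'}\sum_j(X^n\mu_j+K)g_j$$

is a combination. Its component $g_{0c}$ has negative leading coefficient, and its degree $n_c$ exceeds all degrees in $g_1,\dots,g_L$.

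Next we find a combination that is negative on $[1,\infty)$. For $0\le j\le L$, the vector $\hat g_j$ with components $X^{-n_c}g_{jc}(X)$ is continuous on the compact interval $[1,\infty]$. At each point, some nonnegative real combination of the $\hat g_j$ is negative in all components. At finite points this is Ville's theorem, and at infinity $\hat g_0$ serves. A partition of unity gives continuous functions $\chi_j\ge0$ with $\sum_j\chi_j\hat g_j<0$ on $[1,\infty]$.

Regard each $\chi_j$ as a function of $X/(1+X)\in[\frac12,1]$, extended by a constant to $[0,1]$. Bernstein polynomials approximate it uniformly by functions $(1+X)^{-\nu}P_j(X)$, where $P_j$ has nonnegative coefficients, which may be taken rational. For a close enough approximation, $-f:=\sum_{j=0}^L P_jg_j$ is a combination with $f>0$ on $[1,\infty)$. After multiplying by a power of $X$, we may assume that the $f_c$ are polynomials.

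Finally we control the tail sums. Choose $\varepsilon>0$ with all $f_c\ge\varepsilon$ on $[1,\infty)$, and $\xi\in(0,1)$ with all $f_c>0$ on $[\xi,1]$. For large $l$, the polynomials

$$R_c=X^lf_c-\varepsilon(X-1)$$

are positive on $[0,\infty)$. This is immediate on $[1,\infty)$ and on $[\xi,1]$, and on $[0,\xi]$ it holds because $X^lf_c\to0$ uniformly. By Pólya's theorem, all $(1+X)^{l'}R_c$ have nonnegative coefficients for large $l'$. Now

$$(1+X)^{l'}X^lf_c=(1+X)^{l'}R_c+\varepsilon(X-1)(1+X)^{l'}.$$

The tail sums of the last term are nonnegative by telescoping. So $-(1+X)^{l'}X^lf$ is the required combination. q.e.d.

**Proof of Theorem 4.** Steps 1–3 construct a network with node matrices in $\mathcal A$, link matrices in $\mathcal C$, and a profitable flow. Steps 4 and 5 deduce the theorem.

Let $J$ be a sector for which compatibility fails. Whether a flow confined to $J$ is profitable depends only on the principal submatrices indexed by $J$. In Steps 1–3 we may therefore assume that $J$ contains all commodities.

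*Step 1: a local obstruction to each norm.* A *module* consists of a graph with node matrices in $\mathcal A$ and link matrices in $\mathcal C$, together with vectors $q_i$, $p_i=A_iq_i$ and $z^s\ge0$ such that

$$p_{h(s)c}-p_{t(s)c}>(A^sz^s)_c\qquad\text{whenever }z^{sc}>0. \tag{10}$$

Conservation is not required, and $u=q-Bz$ is called the *surplus*. Each pair $(i,c)$ with $u_{ic}\ne0$ also carries a *quote* $\pi_{ic}\ne0$ satisfying

$$u_{ic}(\pi_{ic}-p_{ic})>0. \tag{11}$$

Thus a positive surplus is quoted above the local price, and a deficit below it. Sums and maxima involving quotes range over these pairs, and an empty maximum is zero.

Let $d\ge0$ be nonzero. For finite $r$, a module *refutes* $(r,d)$ if

$$V=\sum d_c\,u_{ic}\,\phi(\pi_{ic})<0.$$

It refutes $(\infty,d)$ if

$$\max_{u_{ic}\pi_{ic}>0}d_c|\pi_{ic}|<\max_{u_{ic}\pi_{ic}<0}d_c|\pi_{ic}|.$$

We claim that every $(r,d)$ is refuted by some module. If $d>0$, we use the failure of compatibility. If $d$ has a zero component, we use strong connectivity. At least one of the following four cases then occurs.

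(A) *$d>0$, and some $A\in\mathcal A$ does not have type $(r,d)$.* Take one node with matrix $A$ and a vector $q$ violating (4), so that $u=q$. The convex function $\tau\mapsto\|p+\tau q\|$ has negative right derivative at all small $\tau>0$. Choose such a $\tau$ for which $\pi=p+\tau q$ is nonzero on the support of $q$. Then (11) holds. For finite $r$, the derivative of $\|p+\tau q\|^r$ is $rV$, so $V<0$. For $r=\infty$, every $c$ maximizing $d_c|\pi_c|$ has $q_c\pi_c<0$. In both cases $(r,d)$ is refuted.

(B) *$d_c>0=d_b$, and $A_{cb}\ne0$ for some $A\in\mathcal A$.* Take one node with matrix $A$. Choose $q$ supported in $\{b,c\}$ with $q_c=1$ and $p_c=-1$. Quotes close to the prices give a refutation.

In the remaining cases some $C\in\mathcal C$ has a negative entry, so $I\in\mathcal A$. Take two nodes with matrix $I$, joined by $K$ parallel links. Each link has matrix $C$ and carries the same flow $x\ge0$. The tail prices $p$ and head prices $p'$ will have the same support as $x$ and satisfy $p'-p>Cx$ there.

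The surpluses are $p-Kx$ and $p'+Kx$. For large $K$, valid quotes lie slightly below $p$ and slightly above $p'$. For finite $r$, with close quotes and large $K$, we have $V<0$ provided that

$$W=\sum_cd_cx_c\big[\phi(p'_c)-\phi(p_c)\big]<0.$$

(C) *$d>0$, $r=2$, and $DC$ is not copositive for some $C\in\mathcal C$.* Choose $x\ge0$ with $\langle x,DCx\rangle<0$. Take $p'-p$ slightly above $Cx$ on the support of $x$. Then $W<0$.

(D) *$C_{cb}<0$ for some $C\in\mathcal C$, $d_c>0$, and either $r\ne2$ or $d_b=0$.* Choose $x\ge0$ with support $\{b,c\}$ and $(Cx)_c<-2$, and put $p'_c=p_c-2$. If $b\ne c$, put $p'_b=p_b+\kappa$ with a fixed $\kappa>|(Cx)_b|$. If $b=c$, disregard the choices of $p_b$ below.

For $r\le2$, take $p_c=1$ and let $p_b\to\infty$. The term of $W$ for $c$ is a negative constant. The term for $b\neq c$ tends to zero, because $r<2$ or $d_b=0$.

For $r>2$, take $p_b=1$ and let $p_c\to\infty$. If $r$ is finite, then $W\to-\infty$. If $r=\infty$, the unique largest weighted quote is that of commodity $c$ at the tail, where $u<0<\pi$. This proves the claim.

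*Step 2: finitely many modules, with quotes on a geometric grid.* Put $\rho=r-1$, and let $\Sigma$ be the unit simplex in $\mathbb R^m$. For $(\rho,d)\in[0,1]\times\Sigma$, the value $V$ is jointly continuous in $\rho$, $d$, the nonzero surpluses and the quotes.

For $\rho\ge1$, write $d_c=\omega_c^\rho$, normalized so that $\omega\in\Sigma$. Then $V$ has the sign of

$$H=\Big(\sum_{u_{ic}\pi_{ic}>0}|u_{ic}|\,(\omega_c|\pi_{ic}|)^\rho\Big)^{1/\rho}-\Big(\sum_{u_{ic}\pi_{ic}<0}|u_{ic}|\,(\omega_c|\pi_{ic}|)^\rho\Big)^{1/\rho}.$$

The function $H$ extends to $\rho=\infty$, jointly continuously in all its arguments. There, $H<0$ means that the module refutes $(\infty,\omega)$.

Both $[0,1]\times\Sigma$ and $[1,\infty]\times\Sigma$ are compact. Hence finitely many of the modules from Step 1, numbered $1,\dots,L$, suffice to refute all $(r,d)$. This remains true when the surpluses and quotes in $V$ and $H$ are perturbed slightly.

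Choose a rational $\theta>1$ close to $1$, and move each quote to a nearby number $\pm\theta^{n_{ic}}$, with $n_{ic}\in\mathbb Z$, preserving (11). Choose rational numbers $\tilde u_{ic}$ close to $u_{ic}$ such that

$$\tilde u_{ic}\operatorname{sgn}\pi_{ic}\ge u_{ic}\operatorname{sgn}\pi_{ic}. \tag{12}$$

Associate with module $j$ the Laurent polynomials

$$g_{jc}(X)=\sum_i\tilde u_{ic}\operatorname{sgn}(\pi_{ic})\,X^{n_{ic}}.$$

The perturbed value of $V$ is $\langle d,g_j(\theta^\rho)\rangle$. So Lemma 4 applies, and yields polynomials $\lambda_j=\sum_n\lambda_{jn}X^n$. After multiplying them by a common positive integer, we may assume that all $\lambda_{jn}\theta^{-n}$ are integers.

*Step 3: assembly.* Two operations preserve (10) and (11). A module can be *scaled*, by multiplying $q,p,z,\pi$ by a positive number. It can also be *reflected*, by negating $q,p,\pi$ and reversing its links while keeping their flows. Reflection negates the surplus. Neither operation changes any matrix.

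For each $j$ and $n$, take $\lambda_{jn}\theta^{-n}$ disjoint copies of module $j$ scaled by $\theta^n$, and equally many copies of its reflection. Fix a commodity $c$. By (12), the total surplus of $c$ quoted at $\theta^l$ is at most the coefficient of $X^l$ in $\sum_j\lambda_jg_{jc}$. The total quoted at $-\theta^l$ is the negative of the total quoted at $\theta^l$. Consequently

$$\sum_iu_{ic}=0,\qquad\sum_{i:\ \pi_{ic}\ge\tau}u_{ic}\le0\quad\text{for every real }\tau. \tag{13}$$

For $\tau>0$ the inequality follows from the tail sums in Lemma 4. For $\tau\le0$ the contributions from $[\tau,-\tau]$ cancel, and what remains is again bounded by a tail sum.

Lay the positive surpluses of $c$ along an interval in decreasing order of quote. Do the same with the deficits, which have the same total size, and match the two intervals by position. By (13), a surplus at $i$ is matched only with deficits at nodes $i'$ having $\pi_{i'c}\ge\pi_{ic}$. By (11),

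$$p_{ic}<\pi_{ic}\le\pi_{i'c}<p_{i'c}. \tag{14}$$

Join every ordered pair of distinct nodes by a new link with matrix $0\in\mathcal C$. Call these links *connectors*, and ship the matched quantities on them, for every commodity. The resulting flow $z$ satisfies $q=Bz$. It is nonzero because some module is used and every module used has a nonzero surplus. By (10) and (14), it is profitable.

*Step 4: absence of an equilibrium.* Restore the commodities outside $J$, with zero flows. Let $M_0$ be the complementarity matrix of the network just constructed. Choose a profitable flow $z$ with minimal support $\alpha$, and put $G=(M_0)_{\alpha\alpha}$.

There is no nonzero $x\ge0$ with $Gx\ge0$. Otherwise, take the largest $\tau$ with $z_\alpha-\tau x\ge0$. Then $G(z_\alpha-\tau x)<0$, so this vector is nonzero and gives a profitable flow with smaller support.

By Ville's theorem there is thus a vector $y\ge0$, supported in $\alpha$, with $G^Ty_\alpha<0$. No column of $B$ is zero, so a small nonnegative perturbation within $\alpha$ ensures that $By\ne0$. Put $a^s=0$ and $a_i=-(By)_i$. Then

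$$\langle y,v\rangle=-\langle By,By\rangle<0.$$

Let $M=M_0+\Delta$, where $\Delta$ is diagonal with entries $\delta>0$ on $\alpha$ and $K>0$ elsewhere. This defines a congested network over $(\mathcal A,\mathcal C)$. Fix $\delta$ so small that $(G+\delta I)^Ty_\alpha<0$.

Suppose that $(z,w)$ solves (2). Put $Z=1+\sum_kz_k$ and $Z'=\sum_{k\notin\alpha}z_k$. If $k\notin\alpha$ and $z_k>0$, then $Kz_k=-(M_0z+v)_k$. Together with the choice of $y$, this gives positive constants $\gamma_1,\gamma_2,\gamma_3$, independent of $K$ and $z$, such that

$$Z'\le\gamma_1Z/K,\qquad 0\le\langle y,w\rangle\le-\gamma_2(Z-Z')+\gamma_3Z'.$$

These inequalities are contradictory for large $K$. Fix such a $K$. The network then has no equilibrium.

*Step 5: feasibility and failure of the algorithm.* Every link other than a connector lies in a two-node module with identity node matrices. For each such module, ship one unit of every commodity on the connector parallel to its links. The resulting flow $x'$ has $(Mx')^{sc}=2$ on every link other than a connector.

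Let $x''$ ship one unit of every commodity on every connector. Then $Bx''=0$, so $Mx''$ is positive on the connectors and zero elsewhere. Hence $M(x'+\tau x'')>0$ for large $\tau$. A large multiple $x$ of this flow satisfies

$$e:=Mx+v>0.$$

So (2) is feasible, which proves (a).

Now replace $a^s=0$ by $a^s=-e^s$. This replaces $v$ by $v-e=-Mx$, and the new network has the equilibrium flow $x$. Since $v\not\ge0$, also $v-e\not\ge0$. Run Lemke's algorithm with covering vector $e$. If its path reached $z^+=0$, it would pass through $z^+=1$. That point would solve (2) for the original $v$, contrary to Step 4. The algorithm therefore ends on a ray, which proves (b). q.e.d.
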